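\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact Recovery of Discrete Measures from a Single Wigner D-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether total variation minimization can recover a sum of Dirac measures on the rotation group $SO(3)$ from its Wigner D-moments of \emph{one} degree $N$, all other degrees being unknown.

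Our main result, Theorem \ref{thm:main}, is a sharp phase transition. Take $M$ random atoms with random signs, thinned to separation $\nu/N$ for a fixed $\nu>\pi$. With probability tending to one, recovery is exact for $M\le(2-\varepsilon)N^2/\log N$ and fails for $M\ge(2+\varepsilon)N^2/\log N$. The factor $\pi$ cannot be lowered, even if all moments up to degree $N$ are known. For $M\le cN^2/\log N$, all sign patterns are recovered simultaneously. The kernel of a single degree is not summable, so the dual certificate is built from cancellation estimates and a constrained Brownian motion.
\end{abstract}

\section{Introduction}

Distributions of orientations, as they occur in texture analysis or molecular docking, are measures on the rotation group $SO(3)$. Their Fourier coefficients are matrices: the moments with respect to the \emph{Wigner D-functions} of degree $l$ form a square matrix of size $2l+1$. Filbir and Schr\"oder \cite{FS} proved that, for $N\geq20$, a discrete measure with separation $36/(N+1)$ is recovered from the matrices of degrees $0,\dots,N$ by \emph{total variation minimization}. This extended results of Cand\`es and Fernandez-Granda \cite{CFG} on the circle and of Bendory, Dekel and Feuer \cite{BDF} on the sphere; see also \cite{dCG,FSV}.

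In this paper we keep only the last of these matrices. On the circle this would leave a single Fourier coefficient, and there would be nothing to ask. On $SO(3)$ it leaves $n=(2N+1)^2$ real numbers. How many atoms can be recovered from them? Separation alone guarantees very little, since a bounded number of well separated atoms can defeat the minimization. For typical atoms we show that the answer is
\[
(1+o(1))\,\frac{n}{2\log N}=(2+o(1))\,\frac{N^2}{\log N}.
\]

Two lines of earlier work are close to this result. The first concerns $\ell^1$-minimization over a finite dictionary. For a Gaussian $n\times p$ matrix with $p/n$ large, Donoho and Tanner \cite{DT} located the threshold for typical sparse vectors at about $n/(2\log(p/n))$. Our formula is what one gets by counting $p\asymp N^3$ resolution cells in $SO(3)$. For deterministic incoherent dictionaries and random supports, Tropp \cite{Tropp} and Cand\`es and Plan \cite{CP} proved recovery at sparsity $cn/\log p$. The Gaussian threshold itself was observed numerically for deterministic matrices in \cite{MJGD}, and universality theorems with $p$ proportional to $n$ are given in \cite{DSL,Proj}. These results do not apply here, because our dictionary is a continuum with arbitrarily coherent elements.

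The second line concerns point sources. Off the grid, Tang et al.\ \cite{TBSR} and Poon, Keriven and Peyr\'e \cite{PKP} give sufficient conditions for recovery from \emph{randomly chosen} measurements, whose expected kernel is well localized. The Euclidean counterpart of our problem is imaging at a single wavenumber. It has been studied on a grid with random sensors \cite{FSY}, and recently by algebraic methods that start from the whole signal subspace \cite{Fann}. We know of no earlier recovery theorem for a single Wigner D-matrix. We also know of no published sharp threshold for the number of off-the-grid atoms recovered from a deterministic set of moments.

The certificates in \cite{FS,CFG,BDF} rest on a rapidly decaying kernel, obtained by filtering across many degrees. With one degree no filter is available. The kernel has size $1/N$ at a typical point, so estimates by absolute values stop at about $N$ atoms. We replace them by three arguments. The off-diagonal estimate uses Maurey's empirical method \cite{Pis,RV} level by level, as in \cite{Bou,HR}, together with sample compression \cite{FW}. The sharp constant comes from a version of the random walk of Lovett and Meka \cite{LM}. The converse uses a stopped Riesz product, in the spirit of the truncated second moment method for multiplicative chaos \cite{Ber}.

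Section \ref{sec:rec} fixes notation and states the results. Section \ref{sec:ker} contains the kernel estimates. We construct the dual certificate in Section \ref{sec:cert} and show in Section \ref{sec:fail} that none exists above the threshold. Section \ref{sec:out} lists open questions, and the appendices contain the more technical proofs.

\section{Rotation Group and Recovery from One Degree}\label{sec:rec}

\subsection{Analysis on SO(3)}

Let $d(x,y)$ be the rotation angle of $y^{-1}x$, and let $\lambda$ be the Haar probability measure. A ball of radius $r\le\pi$ has measure comparable to $r^3$. For $a\in\R^3$ let $[a]$ be the matrix of $b\mapsto a\times b$. The geodesics of unit speed are the curves $t\mapsto x\e^{t[a]}$ with $|a|=1$. We write $X_1,X_2,X_3$ for the derivatives along these curves in the coordinate directions, and put
\[
\partial_0f=f,\qquad \partial_jf=N^{-1}X_jf\quad(j=1,2,3),\qquad \partial f=(\partial_0f,\dots,\partial_3f).
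\]

Let $H_N$ be the space of real functions in the span of the Wigner D-functions $D^N_{k,m}$, $-N\le k,m\le N$. It has dimension $n=(2N+1)^2$ and is invariant under translations and under the $X_j$. Its elements have mean zero. Along a geodesic, $f\in H_N$ is a trigonometric polynomial of degree at most $N$. By \emph{Bernstein's inequality}, its $k$-th derivative there is bounded by $N^k\|f\|_\infty$.

The addition formula gives the kernel
\begin{equation}\label{eq:kernel}
\sigma(x,y)=\frac1{2N+1}\sum_{k,m}D^N_{k,m}(x)\overline{D^N_{k,m}(y)}
=\frac{\sin\big((N+\frac12)d(x,y)\big)}{(2N+1)\sin\big(\frac12d(x,y)\big)}.
\end{equation}
The orthogonal projection onto $H_N$ has the kernel $n\sigma$. In particular,
\begin{equation}\label{eq:repro}
\int\sigma(x,y)f(y)\dx\lambda(y)=\frac{f(x)}n\quad(f\in H_N),\qquad \int\sigma(x,y)^2\dx\lambda(y)=\frac1n.
\end{equation}

\subsection{Exact Recovery from One Wigner D-Matrix}

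For a real measure $\mu^*=\sum_ic_i\delta_{x_i}$, consider the problem
\begin{equation}\label{eq:TV}
\min_\mu\|\mu\|_{TV}\quad\text{subject to}\quad\int D^N_{k,m}\dx\mu=\sum_ic_iD^N_{k,m}(x_i),\qquad -N\le k,m\le N,
\end{equation}
over all real Borel measures on $SO(3)$. The constraint says that $\mu$ and $\mu^*$ agree on $H_N$.

Fix $\alpha,\nu>0$ and let $M=\lfloor\alpha N^2/\log N\rfloor$. Draw the \emph{sample} $x_1,\dots,x_M$ from $\lambda$ and signs $u_1,\dots,u_M$ uniformly from $\{-1,1\}$, all independently. Discard each point that is too close to an earlier one:
\[
I=\{i\le M:\ d(x_i,x_j)\ge\nu/N\text{ for all }j<i\},\qquad\CC=\{x_i:i\in I\}.
\]
Then $\CC$ has separation at least $\nu/N$. We say that an event holds \emph{with high probability} if its probability tends to one as $N\to\infty$. The expected number of discarded points is $O(M^2/N^3)$, so $|I|=M-o(M)$ with high probability.

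\begin{theorem}\label{thm:main}
Let $\nu>\pi$. The following holds with high probability, simultaneously for all measures $\mu^*=\sum_{i\in I}c_i\delta_{x_i}$ with $\operatorname{sign}c_i=u_i$.
\begin{enumerate}
\item[(i)] If $\alpha<2$, then $\mu^*$ is the unique solution of \eqref{eq:TV}.
\item[(ii)] If $\alpha>2$, then $\mu^*$ is not a solution of \eqref{eq:TV}.
\end{enumerate}
\end{theorem}

At the price of a constant factor, the signs may be chosen after the positions.

\begin{theorem}\label{thm:all}
For every $\nu>\pi$ there is $\alpha_\nu>0$ such that the following holds for $\alpha\le\alpha_\nu$. With high probability, every real measure $\mu^*$ supported in $\CC$ is the unique solution of \eqref{eq:TV}.
\end{theorem}

The next proposition, proved in Appendix \ref{app:proofs}, shows that both separation and randomness are needed.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
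\item[(a)] If $\nu<\pi$, then for every $\alpha>0$, with high probability, the measures in Theorem \ref{thm:main} do not solve \eqref{eq:TV}. This remains true if all moments up to degree $N$ are prescribed.
\item[(b)] For every $\nu\ge1$ and all large $N$, some measure with separation at least $\nu/N$ and $O(\nu^6)$ atoms does not solve \eqref{eq:TV}.
\end{enumerate}
\end{proposition}

We use the usual duality criterion \cite{dCG,CFG,FS}. A \emph{dual certificate} for the signs $u$ is a function $q\in H_N$ with $q(x_i)=u_i$ for $i\in I$ and $|q|<1$ outside $\CC$.

\begin{theorem}\label{thm:dual}
Let $\mu^*=\sum_{i\in I}c_i\delta_{x_i}$.
\begin{enumerate}
\item[(a)] Suppose that $u_ic_i\ge0$ for $i\in I$, that a dual certificate for $u$ exists, and that $H_N$ interpolates arbitrary values on $\CC$. Then $\mu^*$ is the unique solution of \eqref{eq:TV}.
\item[(b)] If $\mu^*$ solves \eqref{eq:TV}, there is $q\in H_N$ with $\|q\|_\infty\le1$ and $c_iq(x_i)=|c_i|$ for $i\in I$.
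\end{enumerate}
\end{theorem}

\begin{proof}
(a) A feasible $\mu$ satisfies $\|\mu^*\|_{TV}=\int q\dx\mu\le\|\mu\|_{TV}$. Equality forces $\mu$ to be supported in $\CC$, and then interpolation gives $\mu=\mu^*$.

(b) By the Hahn--Banach theorem, the minimum in \eqref{eq:TV} is the norm of $\mu^*$ as a functional on $(H_N,\|\cdot\|_\infty)$. Take $q$ attaining this norm.
\end{proof}

Below, $C$ and $c$ are positive absolute constants, and $C_\nu,c_\nu$ depend only on $\nu$. The degree $N$ is large. Terms $o(1)$ and exponents $\varepsilon>0$ may depend on all fixed parameters. Vectors in $\R^4$ carry the $\ell^1$-norm.

\section{The Kernel of a Single Degree}\label{sec:ker}

The entries of the Hermite interpolation matrix are collected in the $4\times4$ kernel
\[
\Sigma(x,y)=\big(\partial_j^x\partial_k^y\sigma(x,y)\big)_{j,k=0}^3.
\]

\begin{lemma}\label{lem:loc}
We have $|\Sigma(x,y)|\le C/(1+Nd(x,y))$. Moreover, as $N\to\infty$,
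\[
\sigma(x\e^{[a]/N},x\e^{[b]/N})\longrightarrow\sinc|a-b|=\frac{\sin|a-b|}{|a-b|},
\]
locally uniformly in $a,b\in\R^3$ and with all derivatives.
\end{lemma}

\begin{proof}
For $d\le1/N$, use $|\sigma|\le1$ and Bernstein's inequality. For $d\ge1/N$ and $k\le2$, the $k$-th derivative of \eqref{eq:kernel} with respect to $d$ is $O(N^k/(Nd))$. The $k$-th derivatives of $d$ are $O(d^{1-k})$; near $d=\pi$ we pass to the double cover, where $d$ extends smoothly. The chain rule gives the bound.

The limit holds pointwise by \eqref{eq:kernel}. All derivatives are locally bounded by Bernstein's inequality, so they converge as well.
\end{proof}

We need certificates for one or two atoms. They are constructed in Appendix \ref{app:local}, which is the only place where the condition $\nu>\pi$ enters.

\begin{lemma}\label{lem:pair}
Let $\nu>\pi$, and let $P$ consist of one point, or of two points at distance at least $\nu/N$.
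\begin{enumerate}
\item[(a)] The block matrix $(\Sigma(x,x'))_{x,x'\in P}$ has an inverse of norm at most $C_\nu$.
\item[(b)] For any signs prescribed on $P$, some $\psi_P\in H_N$ takes these values and satisfies
\[
|\psi_P(y)|\le1-c_\nu\min(r^2,1),\qquad|\psi_P(y)|\le\frac{C_\nu}{1+r},\qquad r=Nd(y,P).
\]
For $P=\{x\}$ we may take $\psi_P=\pm\sigma(\cdot,x)$.
\end{enumerate}
\end{lemma}

Next we split the kernel. Let $r_N=N^{-3/4}$. Let $\chi(x,y)$ equal $1$ for $d(x,y)\le r_N$, equal $0$ for $d(x,y)\ge2r_N$, and be linear in $d(x,y)$ in between. Put
\[
\Sigma^\near=\chi\Sigma,\qquad\Sigma^\far=(1-\chi)\Sigma,\qquad K(x,y)=\frac1{N^{1/4}+Nd(x,y)},
\]
and define $\sigma^\near,\sigma^\far$ in the same way. Both parts are $CN$-Lipschitz in each variable. By Lemma \ref{lem:loc}, $|\Sigma^\far|\le CK\le CN^{-1/4}$. Integrating in one variable, we get
\begin{equation}\label{eq:ints}
\int|\Sigma^\near|\le CN^{-5/2},\qquad\int|\Sigma^\near|^2\le CN^{-11/4},\qquad\int K^p\le CN^{-p}\quad(p=1,\tfrac52).
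\end{equation}

Let $L=(\log N)^{1/4}$, and let $J$ be the set of $i\le M$ such that another sample point lies within $L/N$ of $x_i$. Every index outside $J$ belongs to $I$. Fix a maximal $(N\log^3N)^{-1}$-separated set $Y\subset SO(3)$, so that $|Y|\le CN^3\log^9N$. The following routine facts are proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:geo}
With high probability the sample has the following properties.
\begin{enumerate}
\item[(G1)] Every closed ball of radius $2r_N$ contains at most nine sample points.
\item[(G2)] No sample point has two others within distance $L/N$.
\item[(G3)] $\sum_iK(y,x_i)^{5/2}\le CMN^{-5/2}$ for all $y$.
\item[(G4)] $\sum_i\sigma^\far(y,x_i)^2\le M/n+N^{-1/8}$ for all $y\in Y$.
\item[(G5)] $\sum_{i\in J}K(y,x_i)\le C/\log N$ for all $y$.
\end{enumerate}
\end{lemma}

By (G2), the set $\CC$ splits into \emph{clusters} of one or two points. Each cluster has diameter at most $L/N$, and different clusters are more than $L/N$ apart.

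We come to the estimate that replaces the summation of off-diagonal entries in \cite{FS}. Let $h=(h_0,\dots,h_3)$ be a vector of real measures, with norm $\|h\|=\sum_k\|h_k\|_{TV}$. Call $h$ \emph{null} if $\sum_k\int\partial_kf\dx h_k=0$ for all $f\in H_N$. In that case $\int\Sigma(x,y)\dx h(y)=0$, and hence
\begin{equation}\label{eq:F}
F_h(x):=\int\Sigma^\far(x,y)\dx h(y)=-\int\Sigma^\near(x,y)\dx h(y).
\end{equation}
The first formula lets us approximate $F_h$ by short sums. The second shows that $F_h$ is small in $L^1$.

\begin{lemma}\label{lem:off}
Fix $\alpha\le2$ and $0<\gamma\le1$. With high probability,
\[
\sum_{i\in S}|F_h(x_i)|\le C\sqrt{\alpha\gamma}\,\Big(\frac{|S|}M\Big)^{1/36}
\]
for all $S\subset\{1,\dots,M\}$ and all null $h$ with $\|h\|=1$ whose variation outside the sample is at most $\gamma$.
\end{lemma}

\begin{proof}
Put $\beta=\alpha\gamma$. For each $s\in2^{\mathbb Z}$ with $\sqrt\beta\le s\le M$, let
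\[
\tau=s/M,\qquad t=\beta^{-4/9}MN^{-2}s^{-10/9},\qquad m=\lceil Mt\rceil.
\]
Since $MN^{-2}\le\alpha/\log N$, we have $t=o(1)$ and $m\le M$.

\emph{Step 1: a finite family.} Fix an $N^{-5}$-net with $O(N^{15})$ points, and let $e_0,\dots,e_3$ be the standard basis of $\R^4$. Consider the functions
\begin{equation}\label{eq:short}
F'=\frac1m\sum_{l=1}^m\pm\Sigma^\far(\cdot,y_l)e_{k_l},
\end{equation}
where at most $3\gamma m$ of the $y_l$ are net points and the rest are sample points. Describe the terms at sample points by a multiset from the $8M$ symbols $(i,k,\pm)$, and the other terms by a list. The number of descriptions is at most $\binom{8M+m}mN^{C\gamma m}\le\e^{\Lambda}$, where
\[
\Lambda=m\log(9\e M/m)+C\gamma m\log N.
\]

Fix a description and condition on the at most $m$ sample points that it names. Then $F'$ is fixed, and the remaining points are independent with law $\lambda$. A binomial variable $B$ satisfies $\PP(B\ge2\E B+z)\le\e^{-z}$. We take a union bound over the descriptions and the $O(\log N)$ values of $s$. With high probability, all functions \eqref{eq:short} satisfy
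\begin{equation}\label{eq:count}
\#\{i:|F'(x_i)|>\tau/2\}\le2M\lambda\{|F'|>\tau/2\}+m+\Lambda+\log N.
\end{equation}
From now on the sample is fixed and satisfies \eqref{eq:count} and (G3). Using $t\log(9\e/t)\le Ct^{19/20}$, we also note that
\begin{equation}\label{eq:entropy}
m+\Lambda\le CM\big(\beta^{5/9}s^{-10/9}+o(1)s^{-19/18}\big)+C\log N.
\end{equation}

\emph{Step 2: approximation.} Define a norm by
\[
\|F\|_*^{5/2}=\sum_i|F(x_i)|^{5/2}+M\int|F|^{5/2}\dx\lambda.
\]
Draw a pair $(y,k)$ according to the variation of $h$, together with the corresponding sign. The random function $\pm\Sigma^\far(\cdot,y)e_k$ has mean $F_h$. By (G3) and \eqref{eq:ints}, its norm is at most $CM^{2/5}/N$.

The space $L^{5/2}$ has type $2$. Hence the average of $m$ independent copies has expected distance at most $CM^{2/5}/(N\sqrt m)$ from $F_h$. The expected number of draws outside the sample is at most $\gamma m$. By Markov's inequality, some realization has both quantities at most three times their means. Moving the draws outside the sample to the net changes the average by $O(N^{-4})$ in the supremum norm. We obtain $F'$ of the form \eqref{eq:short} with
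\[
\tau^{-5/2}\|F_h-F'\|_*^{5/2}\le CM(N\tau\sqrt m)^{-5/2}\le CM\beta^{5/9}s^{-10/9}.
\]
This bounds both $\#\{i:|F_h-F'|(x_i)>\tau/2\}$ and $M\lambda\{|F_h-F'|>\tau/4\}$, up to a constant. Together with \eqref{eq:count} and \eqref{eq:entropy}, it gives
\begin{align}
\#\{i:|F_h(x_i)|>s/M\}\le{}&2M\lambda\{|F_h|>s/(4M)\}\nonumber\\
&+CM\big(\beta^{5/9}s^{-10/9}+o(1)s^{-19/18}\big)+C\log N.\label{eq:level}
\end{align}

\emph{Step 3: summation.} Let $\theta=|S|/M>0$ and $s_0=\sqrt{\beta/\theta}$. Summing over dyadic $s$, we have
\[
|F_h|\le\frac{2s_0}M+\sum_{s\ge s_0}\frac sM\one_{\{|F_h|>s/M\}}.
\]
Only the values $s\le CMN^{-1/4}$ contribute. So \eqref{eq:level} yields
\[
\sum_{i\in S}|F_h(x_i)|\le2\sqrt{\beta\theta}+CM\|F_h\|_{L^1}+C\sqrt\beta\,\theta^{1/18}+o(1)\theta^{1/36}+CN^{-1/4}\log N.
\]
By \eqref{eq:F} and \eqref{eq:ints}, $M\|F_h\|_{L^1}\le CN^{-1/2}$. Since $\theta^{1/36}\ge N^{-1/18}$, every term is at most $C\sqrt\beta\,\theta^{1/36}$ for large $N$.
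\end{proof}

\begin{corollary}\label{cor:approx}
Fix $\alpha\le2$. With high probability, for every $w\in\R^M$ there is $f\in H_N$ with
\[
\Big\|f-\sum_iw_i\sigma^\near(\cdot,x_i)\Big\|_\infty\le C\sqrt\alpha\,\|w\|_\infty^{17/18}\Big(\frac{\|w\|_2^2}M\Big)^{1/36}.
\]
\end{corollary}

\begin{proof}
By the Hahn--Banach theorem and \eqref{eq:F}, the distance from the sum to $H_N$ is at most $\sum_i|w_i||F_h(x_i)|$ for some null $h=(h_0,0,0,0)$ of norm one. Apply Lemma \ref{lem:off} with $\gamma=1$ to the sets $\{i:|w_i|>t\}$, which have at most $\|w\|_2^2/t^2$ elements. Then integrate over $0<t<\|w\|_\infty$.
\end{proof}

\section{Construction of the Dual Certificate}\label{sec:cert}

In this section $\nu>\pi$ and $\alpha\le2$.

\subsection{Solution of the Interpolation Problem}

Hermite interpolation on $\CC$ can be done with bounded functions of degree exactly $N$.

\begin{lemma}\label{lem:interp}
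With high probability, for all data $v_i\in\R^4$, $i\in I$, there is $f\in H_N$ with $\partial f(x_i)=v_i$ and $\|f\|_\infty\le C_\nu\max_i|v_i|$.
\end{lemma}

\begin{proof}
By duality it suffices to find $\gamma=\gamma(\nu)>0$ with the following property. Whenever $b_i\in\R^4$ and $\sum_{i\in I}|b_i|=1$, the functional $f\mapsto\sum_ib_i\cdot\partial f(x_i)$ has norm at least $\gamma/2$ on $(H_N,\|\cdot\|_\infty)$.

Suppose that its norm is smaller. Then it is represented by a measure $\rho$ with $\|\rho\|_{TV}<\gamma/2$, and
\[
h=\sum_{i\in I}b_i\delta_{x_i}-(\rho,0,0,0)
\]
is null. We have $\frac12\le\|h\|\le2$, and the variation of $h$ outside the sample is at most $\gamma\|h\|$. Lemma \ref{lem:off} gives $\sum_i|F_h(x_i)|\le C\sqrt\gamma$. By (G1), the contribution of $\rho$ to the right side of \eqref{eq:F}, summed over the sample, is at most $C\gamma$. Therefore
\[
\sum_{i\in I}\Big|\sum_{j\in I}\Sigma^\near(x_i,x_j)b_j\Big|\le C\sqrt\gamma.
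\]
Within a cluster $\Sigma^\near=\Sigma$, so Lemma \ref{lem:pair}(a) applies to the diagonal blocks. By (G1) and Lemma \ref{lem:loc}, the entries linking different clusters have column sums at most $C/L$. The left side is thus at least $c_\nu-C/L$. This is a contradiction if $\gamma$ is small in terms of $\nu$.
\end{proof}

It follows that we only have to control the \emph{background} left over when the peaks at the isolated atoms are removed.

\begin{lemma}\label{lem:exact}
For $0<\kappa<1$ there is $\eta=\eta(\nu,\kappa)>0$ such that, with high probability, the following holds for all $u\in\{-1,1\}^M$. Suppose that a function $g$ satisfies
\[
g+\sum_{i\notin J}u_i\sigma^\near(\cdot,x_i)\in H_N,\qquad\|g\|_\infty\le1-\kappa,\qquad|g(y)|\le\eta\ \text{ if }d(y,\CC)\le L/N.
\]
Then a dual certificate for $u$ exists.
\end{lemma}

\begin{proof}
For each cluster $P$ take $\psi_P$ from Lemma \ref{lem:pair}, with the signs given by $u$. Let
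\[
q_0=g+\sum_{i\notin J}u_i\sigma^\near(\cdot,x_i)+\sum_P\psi_P\in H_N,
\]
where the last sum runs over the clusters with indices in $J$.

Fix $y$ and consider the clusters at distance more than $L/(2N)$ from $y$. At most nine of them are within $2r_N$, and each of these contributes at most $C_\nu/L$ to $q_0(y)$. The others contribute only through the last sum, and by (G5) their total is at most $C_\nu/\log N$. Hence, uniformly in $y$,
\begin{equation}\label{eq:q0}
q_0(y)=\begin{cases}\psi_P(y)+g(y)+o(1)&\text{if }d(y,P)\le L/(2N)\text{ for a cluster }P,\\ g(y)+o(1)&\text{otherwise.}\end{cases}
\end{equation}

So $q_0-\psi_P\in H_N$ is bounded by $4$ everywhere and by $2\eta$ within $L/(2N)$ of $P$. Taylor's formula with step $\sqrt\eta/N$ and Bernstein's inequality give $|\partial(q_0-\psi_P)|\le C\sqrt\eta$ on $P$. By Lemma \ref{lem:interp} we can add a function of norm at most $C_\nu\sqrt\eta$ to $q_0$ and obtain $q\in H_N$ with $\partial q=\partial\psi_P$ on every cluster $P$. In particular $q(x_i)=u_i$ for $i\in I$. In the second case of \eqref{eq:q0} we have $|q(y)|<1$ if $\eta$ is small.

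For the first case, let $x\in P$, $|a|=1$ and $\varphi(r)=(q-\psi_P)(x\e^{r[a]/N})$. Then
\[
\varphi(0)=\varphi'(0)=0,\qquad|\varphi'''|\le5,\qquad|\varphi|\le\eta':=C_\nu\sqrt\eta\quad\text{on }[0,L/2].
\]
Taylor's formula at $r=\eta'^{1/3}$ shows that $|\varphi''(0)|\le C\eta'^{1/3}$. Treating $r\le\eta'^{1/3}$ and $r\ge\eta'^{1/3}$ separately, we get $|\varphi(r)|\le C\eta'^{1/3}\min(r^2,1)$ on $[0,L/2]$. For small $\eta$, Lemma \ref{lem:pair}(b) now gives
\[
|q(y)|\le1-\tfrac12c_\nu\min\big(N^2d(y,P)^2,1\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Given any signs $u$, apply Corollary \ref{cor:approx} with $w_i=u_i\one_{\{i\notin J\}}$. The function $g=f-\sum_iw_i\sigma^\near(\cdot,x_i)$ is bounded by $C\sqrt\alpha$. If $\alpha$ is small in terms of $\nu$, Lemma \ref{lem:exact} applies with $\kappa=\frac12$. Lemma \ref{lem:interp} and Theorem \ref{thm:dual}(a) finish the proof.
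\end{proof}

\subsection{Bound for the Background}

The natural background is $\sum_{i\notin J}u_i\sigma^\far(\cdot,x_i)$, whose variance is about $M/n$. A union bound over the $N^3$ resolution cells would require $\alpha<2/3$. For $\alpha<2$, however, the background is large in only $N^{2-\varepsilon}$ cells, which is far fewer than $M$. We remove these excursions by a small change of the coefficients.

Let $\tau_1,\dots,\tau_M$ be the exit times from $(-1,1)$ of independent standard Brownian motions started at zero. Recall that $\E\tau_i=1$ and $\PP(\tau_i>t)\le C\e^{-t}$.

\begin{lemma}\label{lem:walk}
Given finitely many $v_j\in\R^M$ and $t_j,s_j>0$, let
\[
Z=\{z\in\R^M:|\langle v_j,z\rangle|\le t_j\text{ for all }j\},\qquad
p=\sum_j\Big[2\e^{-t_j^2/(2s_j)}+\PP\Big(\sum_iv_{j,i}^2\tau_i>s_j\Big)\Big].
\]
If $u$ is uniform on $\{-1,1\}^M$, then $\E\operatorname{dist}_2(u,Z)^2\le Tp+CM\e^{-T}$ for every $T>0$.
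\end{lemma}

\begin{proof}
Let $B_t$ be the Brownian motion in $\R^M$ whose coordinates define the $\tau_i$, and let $D_t=\operatorname{diag}(\one_{\{t<\tau_i\}})$. We may take $u=\int_0^\infty D_t\dx B_t$.

Define $z_t=\int_0^tR_s\dx B_s$ as follows. Call $j$ \emph{frozen} from the first time at which $|\langle v_j,z_t\rangle|=t_j$. Let $R_t$ be the orthogonal projection onto the vectors in the range of $D_t$ that are orthogonal to all frozen $v_j$. This projection changes only at finitely many stopping times, so the process is well defined. It stays in $Z$ and is constant after time $\max_i\tau_i$.

Since $R_t\le D_t$, the martingale $\langle v_j,z_t\rangle$ has quadratic variation at most $\sum_iv_{j,i}^2\tau_i$. By the exponential martingale inequality, the expected number of indices ever frozen is at most $p$. Finally, $D_t-R_t$ is a projection. Its rank is at most the number of frozen indices, and also at most $\operatorname{tr}D_t$. It\^o's isometry gives
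\[
\E\|u-z_\infty\|_2^2=\E\int_0^\infty\operatorname{tr}(D_t-R_t)\dx t\le Tp+M\int_T^\infty\PP(\tau_1>t)\dx t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Choose $0<\kappa<\frac13$ with $2(1-3\kappa)^2>\alpha$, and take $\eta$ from Lemma \ref{lem:exact}. Condition on a sample for which all the preceding conclusions hold. The signs are still uniform. For $y\in Y$ put
\[
v_y=\big(\sigma^\far(y,x_i)\one_{\{i\notin J\}}\big)_{i\le M},\qquad s=\frac Mn+2N^{-1/8}=\frac{\alpha+o(1)}{4\log N}.
\]
The squared entries of $v_y$ are at most $CN^{-1/2}$. By (G4) and Bernstein's tail bound for subexponential variables,
\[
\PP\Big(\sum_iv_{y,i}^2\tau_i>s\Big)\le\exp(-cN^{1/4}).
\]
We apply Lemma \ref{lem:walk} to three families of constraints.
\begin{enumerate}
\item The vectors $v_y$, $y\in Y$, with $t_j=1-3\kappa$ and $s_j=s$. They contribute $N^{3-2(1-3\kappa)^2/\alpha+o(1)}$ to $p$.
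\item The vectors $v_y$ with $d(y,\CC)\le2L/N$, with $t_j=\eta/3$ and $s_j=s$. There are $N^{2+o(1)}$ of them at most, and they contribute $N^{2-2\eta^2/(9\alpha)+o(1)}$.
\item The coordinate vectors, with $t_j=s_j=\log^2N$. They contribute $o(1)$.
\end{enumerate}
Thus $p\le N^{2-\varepsilon}$ for some $0<\varepsilon<1$. Take $T=\log N$. By Markov's inequality, with high probability there is $z\in Z$ with $\|u-z\|_2^2\le MN^{-\varepsilon/2}$.

Put
\[
G=\sum_{i\notin J}z_i\sigma^\far(\cdot,x_i),\qquad G'=\sum_{i\notin J}z_i\sigma^\near(\cdot,x_i).
\]
By (G1), $G'$ is bounded by $9\log^2N$ and is $CN\log^2N$-Lipschitz. The function $G+G'\in H_N$ is bounded by $10\log^2N$ on $Y$. By Bernstein's inequality it is bounded by $20\log^2N$ everywhere. So $G$ is also $CN\log^2N$-Lipschitz, and it differs by $O(1/\log N)$ from its value at a nearest point of $Y$. Consequently $\|G\|_\infty\le1-2\kappa$, and $|G|\le\eta/2$ within $L/N$ of $\CC$.

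Now apply Corollary \ref{cor:approx} to $w_i=(u_i-z_i)\one_{\{i\notin J\}}$. Since $\|w\|_\infty\le1+\log^2N$ and $\|w\|_2^2\le MN^{-\varepsilon/2}$, the approximation error is $o(1)$. The function
\[
g=G+f-\sum_iw_i\sigma^\near(\cdot,x_i)
\]
therefore satisfies both bounds of Lemma \ref{lem:exact}. Moreover,
\[
g+\sum_{i\notin J}u_i\sigma^\near(\cdot,x_i)=G+G'+f\in H_N.
\]
So a dual certificate exists. Lemma \ref{lem:interp} and Theorem \ref{thm:dual}(a) complete the proof.
\end{proof}

\section{Failure above the Threshold}\label{sec:fail}

We bound the best correlation between the signs and a bounded function in $H_N$,
\[
A=\max\Big\{\sum_{i=1}^Mu_iq(x_i):\ q\in H_N,\ \|q\|_\infty\le1\Big\}.
\]

\begin{lemma}\label{lem:corr}
For every $\alpha>0$ we have $\E A\le\big(\sqrt{2/\alpha}+o(1)\big)M$.
\end{lemma}

\begin{proof}
Fix $0<\beta<\beta'<1$. Define $t>0$ by $t^2M/n=2\beta\log N$, so that $t=O(\log N)$. Consider the Riesz products
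\[
W_i(y)=\prod_{j\le i}\big(1+tu_j\sigma^\far(y,x_j)\big),\qquad W_0=1.
\]
Since $t|\sigma^\far|=o(1)$, they form a positive martingale of mean one for each $y$. Let $\tau=\tau(y)$ be the first index with $W_\tau(y)>N^{\beta'}$, and put $U_i(y)=W_{i-1}(y)\one_{\{\tau\ge i\}}$. Then $0\le U_i\le N^{\beta'}$, and $U_i$ depends only on the points and signs with index less than $i$.

Telescoping gives $W_{M\wedge\tau}=1+t\sum_iu_iU_i\sigma^\far(\cdot,x_i)$. Hence
\begin{equation}\label{eq:decomp}
t\sum_iu_i\sigma(\cdot,x_i)=W_{M\wedge\tau}-1+V_0-V,
\end{equation}
where
\[
V_0=t\sum_iu_iU_i\sigma^\near(\cdot,x_i),\qquad V=t\sum_iu_i(U_i-1)\sigma(\cdot,x_i).
\]
Let $\widetilde V$ be the orthogonal projection of $V$ onto $H_N$. We integrate \eqref{eq:decomp} against $q$ and use \eqref{eq:repro} and $\int q\dx\lambda=0$. Since $\E U_i\le1$, the bounds \eqref{eq:ints} give
\begin{equation}\label{eq:EA}
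\frac tn\,\E A\le\E\|W_{M\wedge\tau}\|_{L^1}+\E\|V_0\|_{L^1}+\E\|\widetilde V\|_{L^2}\le1+CtMN^{-5/2}+\E\|\widetilde V\|_{L^2}.
\end{equation}
The middle term is $o(1)$. For the last one, orthogonality of martingale increments and \eqref{eq:repro} yield
\begin{equation}\label{eq:V}
\E\|\widetilde V\|_{L^2}^2=\frac{t^2}n\sum_i\iint n\sigma(y,y')^2\,\Gamma_i(y,y')\dx\lambda(y)\dx\lambda(y'),
\end{equation}
with $\Gamma_i(y,y')=\E(U_i(y)-1)(U_i(y')-1)$. The weight $n\sigma^2$ is nonnegative and has integral one. So an upper bound for $\Gamma_i$ suffices.

First, stopping removes little mass. Choose $\theta>0$ with $(1+\theta)\beta<\beta'$. Taylor's formula in each factor gives
\[
\E W_M^{1+\theta}\le\exp\Big((1+o(1))\,\theta(1+\theta)\frac{t^2M}{2n}\Big)=N^{\theta(1+\theta)\beta+o(1)}.
\]
By optional stopping,
\begin{equation}\label{eq:mass}
0\le1-\E U_i=\E\big[W_\tau\one_{\{\tau<i\}}\big]\le N^{-\theta\beta'}\,\E W_M^{1+\theta}\le N^{-\varepsilon}.
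\end{equation}

Next, by \eqref{eq:repro}, \eqref{eq:ints} and the Cauchy--Schwarz inequality,
\[
n\int\sigma^\far(y,x)\sigma^\far(y',x)\dx\lambda(x)=\sigma(y,y')+O(N^{-3/8}).
\]
It follows that
\[
\E\,U_i(y)U_i(y')\le\E\,W_{i-1}(y)W_{i-1}(y')\le\exp\Big(2\beta\log N\,\big(|\sigma(y,y')|+CN^{-3/8}\big)\Big).
\]
Let $r=N^{-(1+\beta')/2}$. If $d(y,y')\ge r$, then $|\sigma(y,y')|\le CN^{-(1-\beta')/2}$. Together with \eqref{eq:mass}, this gives $\Gamma_i(y,y')\le N^{-\varepsilon}$ after decreasing $\varepsilon$.

If $d(y,y')<r$, we use $\Gamma_i\le N^{\beta'}+1$. By Lemma \ref{lem:loc}, this region has weight at most $Cr$. So \eqref{eq:V} is at most
\[
2\beta\log N\,\big(N^{-\varepsilon}+CN^{-(1-\beta')/2}\big)=o(1).
\]
Now \eqref{eq:EA} gives $\E A\le(1+o(1))n/t=\big(\sqrt{2/(\alpha\beta)}+o(1)\big)M$. Let $\beta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Changing one pair $(x_i,u_i)$ changes $A$ by at most $2$. By the bounded differences inequality and Lemma \ref{lem:corr}, $A\le(\sqrt{2/\alpha}+o(1))M$ with high probability. If one of the measures $\mu^*$ solved \eqref{eq:TV}, Theorem \ref{thm:dual}(b) would give $A\ge|I|-(M-|I|)=M-o(M)$. This is impossible for $\alpha>2$.
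\end{proof}

\section{Conclusion and Outlook}\label{sec:out}

A single Wigner D-matrix of degree $N$ determines a typical signed measure through total variation minimization up to $(2+o(1))N^2/\log N$ atoms, and no further. The separation needed is $\nu/N$ for any $\nu>\pi$. These statements are asymptotic, and we have not tried to make the required size of $N$ explicit.

Several questions remain. We do not know the behaviour at $\alpha=2$, nor the best constant in Theorem \ref{thm:all}. The strong threshold of \cite{DT} suggests $2/\e$ for the latter. For positive measures the obstruction in Proposition \ref{prop:limits}(a) disappears, and we expect that the thinning can be omitted. Finally, Proposition \ref{prop:limits}(b) shows that an arbitrary configuration of $M$ atoms needs separation at least of order $M^{1/6}/N$ when $N$ is large. We do not determine the correct exponent in this worst case.

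\appendix

\section{Certificates for Two Atoms}\label{app:local}

We prove Lemma \ref{lem:pair}. For one point it follows from Lemma \ref{lem:loc}. Indeed, $|\sinc|a||$ attains the value $1$ only at $a=0$, where the maximum is nondegenerate, and $\Sigma(x,x)\to\operatorname{diag}(1,\frac13,\frac13,\frac13)$.

For two points it suffices to show that every sequence of instances with $N\to\infty$ has a subsequence along which the claims hold with fixed constants. By left and right translation we may assume that $P$ consists of the points with coordinates $(0,0,\pm s_N/2)$ in the chart $a\mapsto\e^{[a]/N}$. We may also assume that the signs are fixed and that $s_N\to s\in[\nu,\infty]$.

\emph{Part (a).} If $s=\infty$, the off-diagonal blocks tend to zero. Let $s<\infty$, and write $\sinc|a|=\int_{S^2}\e^{i\xi\cdot a}\dx\xi$ with normalized surface measure. The matrix converges to the Gram matrix in $L^2(S^2)$ of the eight functions $\e^{\pm is\xi_3/2}$ and $i\xi_j\e^{\pm is\xi_3/2}$.

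A linear relation between them has the form $p_1(\xi)+p_2(\xi)\e^{is\xi_3}=0$ with affine $p_1,p_2$. The function $\e^{is\cos t}$ is not rational in $\e^{it}$. So $p_1$ and $p_2$ vanish on every great circle through the poles, and the relation is trivial. The limit is therefore invertible.

\emph{Part (b).} If $s=\infty$, start from $\pm\sigma(\cdot,x)\pm\sigma(\cdot,x')$, where $P=\{x,x'\}$. Its values and scaled derivatives on $P$ are correct up to $o(1)$. By (a), they can be made exact by adding a combination of the functions $\partial_k^y\sigma(\cdot,x)$ and $\partial_k^y\sigma(\cdot,x')$ with coefficients $o(1)$. The bounds then follow from Lemma \ref{lem:loc}, as for one point.

Let $s<\infty$. We first solve the limiting problem in $\R^3$. Put $k=0$ if the signs agree and $k=\pi/s$ if they differ. Since $s>\pi$, we have $k<1$. For small $\delta>0$ let
\[
b(z)=\frac{\sinc^2(\delta z)}{\sinc^2(\delta s/2)},\qquad E(z)=1-(1-b(z))^2,\qquad f(z)=E(z)\cos\big(k(z-s/2)\big).
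\]
Then $0\le E\le1$, and $E$ vanishes at infinity. It equals $1$ only at $z=\pm s/2$, where its maxima are nondegenerate. Up to a global sign, $f$ takes the prescribed values at these two points. Since $E=2b-b^2$, we can write $f(z)=\int p(t)\e^{itz}\dx t$, where $p$ is continuous, $\|p\|_{L^1}\le8$, and $p$ is supported within $4\delta$ of $\pm k$. We require $k+4\delta<1$.

With $\varrho^2=a_1^2+a_2^2$ and the Bessel function $J_0$, define the real function
\[
\psi(a)=\int_{S^2}2p(\xi_3)\e^{i\xi\cdot a}\dx\xi=\int_{-1}^1p(t)\e^{ita_3}J_0\big(\varrho\sqrt{1-t^2}\big)\dx t.
\]
It equals $f$ on the axis $\varrho=0$. Put $m=\min(\varrho^2,1)$. There is $c_1=c_1(k)>0$ such that $|J_0(\varrho\sqrt{1-k^2})|\le1-c_1m$. The function $J_0$ is smooth and even and vanishes at infinity. So for small $\delta$,
\[
\big|J_0(\varrho\sqrt{1-t^2})-J_0(\varrho\sqrt{1-k^2})\big|\le c_1m/32
\]
for all $\varrho\ge0$ and all $t$ in the support of $p$. Hence
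\begin{equation}\label{eq:psi}
|\psi(a)|\le|f(a_3)|(1-c_1m)+\tfrac14c_1m\le1-\tfrac12\big(1-E(a_3)\big)-\tfrac14c_1m.
\end{equation}
Thus $\psi$ has nondegenerate extrema at the two points, and $|\psi|$ stays away from $1$ outside any neighbourhood of them.

It remains to transfer $\psi$ to $SO(3)$. Approximate $2p$ uniformly on $[-1,1]$ by a trigonometric sum and take real parts. For any $\delta'>0$ this gives a finite real sum $\sum_jc_j\sinc|a-b_j|$ within $\delta'$ of $\psi$ in $C^2(\R^3)$. By Lemma \ref{lem:loc}, the function $\sum_jc_j\sigma(\cdot,\e^{[b_j]/N})\in H_N$ converges to this sum in our chart, locally in $C^2$. Correct its values and derivatives on $P$ by means of (a), with coefficients $O(\delta')$, and call the result $\psi_P$.

Lemma \ref{lem:loc} gives $|\psi_P|\le C'/(1+r)$ with $C'$ independent of $N$. In particular $|\psi_P|\le\frac12$ for $r\ge2C'$. For $r\le2C'$ and large $N$, the function $\psi_P$ is within $O(\delta')$ of $\psi$ in $C^2$, with an implied constant depending only on $s$. It has the exact values and vanishing gradient on $P$. If $\delta'$ is small enough, \eqref{eq:psi} yields the required quadratic bound. \qed

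\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:geo}}

By a union bound, (G1) fails with probability at most $M(CMr_N^3)^9=O(N^{-1/4})$. Likewise, (G2) fails with probability at most $M(CML^3/N^3)^2=O(\log^{-3/2}N)$.

The function $K(y,x)$ changes by a bounded factor when $y$ moves by $1/N$. It therefore suffices to prove (G3)--(G5) for each fixed $y\in Y$, with a failure probability smaller than any power of $N$. For (G5) we do this on the event (G2).

For (G3), the variables $N^{5/8}K(y,x_i)^{5/2}$ lie in $[0,1]$. By \eqref{eq:ints} their sum has mean at most $CMN^{-15/8}$. Chernoff's bound gives (G3) with failure probability $\exp(-MN^{-15/8})$.

In (G4) the terms are at most $CN^{-1/2}$, and their sum has mean at most $M/n$. Bernstein's tail bound gives the failure probability $\exp(-cN^{1/4})$.

For (G5) and $i<j$, put
\[
f_{ij}=\tfrac12N^{1/4}\big(K(y,x_i)+K(y,x_j)\big)\one_{\{d(x_i,x_j)\le L/N\}}\in[0,1].
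\]
On (G2), the sum in (G5) equals $2N^{-1/4}\sum f_{ij}$. Expand the product in $\exp(\sum f_{ij})\le\prod(1+2f_{ij})$. On (G2), only products over pairwise disjoint pairs can be nonzero, and the factors of such a product are independent. Hence, by \eqref{eq:ints},
\[
\E\Big[\one_{\mathrm{(G2)}}\exp\sum f_{ij}\Big]\le\prod(1+2\E f_{ij})\le\exp\big(CN^{1/4}M^2L^3N^{-4}\big).
\]
The exponent is $O(N^{1/4}\log^{-5/4}N)$. By Markov's inequality, (G2) holds together with $\sum f_{ij}>N^{1/4}/\log N$ with probability at most $\exp(-cN^{1/4}/\log N)$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

(a) Count the pairs $i<j$ with $u_i\ne u_j$ and $\nu\le Nd(x_i,x_j)<\pi$. These events are pairwise independent, and the expected count is of order $M^2/N^3\to\infty$. So such a pair exists with high probability, and by (G2) both its points belong to $\CC$.

A real trigonometric polynomial $T$ of degree $N$ with $|T|\le1$ satisfies the Bernstein--Szeg\H o inequality $T'^2+N^2T^2\le N^2$. It therefore needs time at least $\pi/N$ to pass from $1$ to $-1$. Restricting to the geodesic through the pair, we see that the function required by Theorem \ref{thm:dual}(b) does not exist. The same argument applies to the span of all degrees up to $N$.

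(b) Let $r\ge1$ and $k=\lceil6r\rceil$. For $f\in H_N$, expand $f(\e^{[a]/N})$ to order $k$ at $a=0$. By Bernstein's inequality, the remainder for $|a|\le r$ is at most
\[
\frac{r^{k+1}}{(k+1)!}\|f\|_\infty\le\tfrac12\|f\|_\infty.
\]
On $H_N$ we have $X_1^2+X_2^2+X_3^2=-N(N+1)$. With the commutation relations, this shows that the Taylor polynomial depends linearly on the values of $X_1^iX_2^jX_3^lf$ at the identity, where $l\le1$ and $i+j+l\le k$. There are $(k+1)^2$ such values.

For $r=C\nu^3$, the ball $|a|\le r$ contains $(k+1)^2+1=O(\nu^6)$ points $a_i$ at mutual distance at least $2\nu$. Choose coefficients $c_i$, not all zero, that annihilate all the Taylor polynomials at these points. For large $N$, the measure $\mu^*=\sum_ic_i\delta_{\exp([a_i]/N)}$ has separation at least $\nu/N$. Its norm as a functional on $H_N$ is at most $\frac12\|\mu^*\|_{TV}$, so it does not solve \eqref{eq:TV}. \qed

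\end{document}
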